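\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\fA}{\mathcal A}
\newcommand{\fG}{\mathcal G}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\Sim}{\operatorname{Sim}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}

\title{\bf Unconditional Locality Lower Bounds in \mpc,\\ up to the Circuit Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many $T$-round \local algorithms can be run in $O(\log T)$ rounds of Massively Parallel Computation (\mpc). On forests, this speedup is available for every Locally Checkable Labeling (\lcl) problem. The general evidence that nothing faster is possible rests on two assumptions: the 1 vs.\ 2 cycle conjecture and component-stability. We prove a lifting theorem that needs neither. Consider a problem whose solutions are judged component by component, on a graph class closed under subgraphs and disjoint unions. If it needs $T(n)$ \local rounds with shared randomness, then every \mpc algorithm with polynomially many machines, each limited to $S\ge\max\{\Delta,\log n\}$ words, needs
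\[
\Omega\bigl(\min\{\log T(n^{\gamma}),\ \log_S n\}\bigr)
\]
rounds, for a constant $\gamma>0$. The second term is $1/\delta$ for $S=n^\delta$ and is unbounded for $S=n^{o(1)}$. Improving it by more than a constant factor would separate $\mathsf{NC}^1$ from $\mathsf P$.

For locally checkable problems, we also lift lower bounds that hold on a fixed, known graph to a stronger model. There, inboxes may overflow, and an all-knowing coordinator broadcasts $n^{0.99}$ bits for free. As a consequence, for $2^{\sqrt{\log n}}\le S\le n^{1/\log\log\log n}$, every \lcl with randomized \local complexity $g(n)=o(\log n)$, on forests or on general bounded-degree graphs, has randomized \mpc complexity $\Theta(\log(2+g(n)))$. Subject to the same cap $\log_S n$, we obtain lower bounds of $\Omega(\log\log\Delta)$ for maximal independent set and maximal matching, and $\Omega(\log\log\log n)$ for $(\Delta+1)$-coloring.
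\end{abstract}

\section{Introduction}

Many fast algorithms in the Massively Parallel Computation (\mpc) model follow one recipe. Start from a $T$-round \local algorithm, let every node double the radius of its known neighborhood $\log T$ times, and simulate. This is \emph{graph exponentiation}~\cite{LW10}. Balliu, Brandt, Fischer, Latypov, Maus, Olivetti and Uitto~\cite{BBF22} showed that, on forests, the resulting round complexity is attainable for every Locally Checkable Labeling (\lcl) problem, with $n^\delta$ words per machine and linear global memory.

Are $\log T$ rounds also necessary? The available answer is the lifting theorem of Ghaffari, Kuhn and Uitto~\cite{GKU19}, revised by Czumaj, Davies and Parter~\cite{CDP21}. It assumes the 1 vs.\ 2 cycle conjecture. It also applies only to \emph{component-stable} algorithms, whose output at a node ignores the other connected components. This restriction matters, since unstable algorithms beat some of the lifted bounds~\cite{CDP21,BBF22}. We remove both assumptions for algorithms that run for up to a constant fraction of $\log_S n$ rounds, where $S$ is the memory of a machine.

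\begin{framed}
\centering
With polynomially many machines of memory $S$, an \mpc algorithm that runs for $d\le\frac15\log_S n-1$ rounds can be simulated, on graphs with $n^{\Omega(1)}$ nodes, in $2^{O(d)}$ \local rounds with shared randomness.
\end{framed}

\subparagraph{Why stop at $\log_S n$?}
Roughgarden, Vassilvitskii and Wang~\cite{RVW18} observed that polynomially many machines can evaluate any $\mathsf{NC}^1$ circuit in $O(\log_S n)$ rounds. A lower bound of $\omega(\log_S n)$ for a polynomial-time problem would therefore separate $\mathsf{NC}^1$ from $\mathsf P$. We call this the \emph{circuit barrier}.

They also reached the barrier for global problems such as connectivity, by proving that $d$ rounds only compute polynomials of degree $S^d$. That bound says little about local problems. To color a node of a path, it suffices to inspect $O(\log^* n)$ nodes, and these fit on one machine. The difficulty is in finding them, and the degree does not measure this.

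\subparagraph{The \mpc Model.}
There are at most $n^c$ machines, for an arbitrary constant $c$. Each has $S\ge\max\{\Delta,\log n\}$ words of memory, where $\Delta$ bounds the degree. A node and its edges start on a machine determined by the node's ID. Local computation, message contents and the choice of recipients are unrestricted, and the machines share an unlimited random seed. We call an algorithm \emph{strict} if it never exceeds the memory bound, as the usual definition requires.

We also study \emph{coordinated} algorithms, which have two additional powers. First, a machine may be sent any number of messages, of which it receives the first $S$. Second, a coordinator sees the whole input and the seed, and publishes $n^\theta$ bits that all machines read for free. Here $\theta<1$ is any constant. Formal definitions are in Section~\ref{sec:prelim}.

\subsection{The Distributed Complexity Landscape}\label{sec:landscape}

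We write $f$, $g$ and $T$ for the \local complexity of a problem with no randomness, private randomness and shared randomness, respectively. For \lcl{}s on forests, the possible values of $f$ and $g$ are known. We use the names of the four regimes from~\cite{BBF22}, where the classification is surveyed.
\begin{itemize}
\item \textbf{Tiny regime:} $f$ and $g$ are both $O(1)$ or both $\Theta(\log^* n)$.
\item \textbf{Low regime:} $f=\Theta(\log n)$ and $g=\Theta(\log\log n)$, as for sinkless orientation.
\item \textbf{Mid regime:} $f$ and $g$ are $\Theta(\log n)$.
\item \textbf{High regime:} $f$ and $g$ are $\Theta(n^{1/k})$ for an integer $k\ge1$.
\end{itemize}
Two gaps persist on general bounded-degree graphs. If $f$ is not $O(\log^* n)$, then $f=\Omega(\log n)$~\cite{CKP19}. If $g=o(\log n)$, then $g\le\poly(\log\log n)$~\cite{CP19,FG17,RG20}.

\subsection{Our Contributions}

A graph class is \emph{closed} if it is closed under subgraphs and disjoint unions. A problem is \emph{component-wise} if a labeling is valid exactly when it is valid on each component. Throughout, $n$ is sufficiently large.

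\begin{theorem}\label{thm:strict}
For every $c\ge1$ there are constants $C>1$ and $\gamma>0$ with the following property. Let $\Pi$ be a component-wise problem on a closed class. If a strict algorithm with $n^c$ machines and local memory $S$ solves $\Pi$ on $n$-node graphs in $d$ rounds, with error probability at most $1/n$, then
\[
d+1\ \ge\ \min\Bigl\{\log_C T(\lfloor n^\gamma\rfloor),\ \tfrac15\log_S n\Bigr\}.
\]
For deterministic algorithms, $T$ can be replaced by $g$.
\end{theorem}

The lifting theorem of~\cite{GKU19} also starts from a \local lower bound with shared randomness. For coordinated algorithms, we need a \local lower bound that survives when the nodes know the graph but not their position in it. A \local algorithm is \emph{anonymous} if it uses private random bits but no IDs and no shared randomness.

\begin{theorem}\label{thm:coord}
For all $c\ge1$, $\theta<1$ and $\rho\ge1$ there are constants $C>1$ and $\gamma>0$ with the following property. Let $\Pi$ be checkable in radius $\rho$ on a closed class. Suppose that a coordinated algorithm with $n^c$ machines and local memory $S$ solves $\Pi$ on $n$-node graphs with probability at least $1/2$ in $d$ rounds, where $d+1\le\gamma\log_S n$. Then, for every graph $H$ of the class with at most $n^\gamma$ nodes, there is an anonymous $C^{d+1}$-round \local algorithm, depending on $H$, that solves $\Pi$ on $H$ with probability at least $1-n^{-\gamma}$.
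\end{theorem}

This is enough to determine the \mpc complexity of all \lcl{}s of sublogarithmic locality, for a wide range of subpolynomial memory sizes.

\begin{theorem}\label{thm:lcl}
Let $\Pi$ be a solvable \lcl on forests or on general graphs, of constant maximum degree. The following statements hold for strict and for coordinated randomized algorithms with polynomially many machines.
\begin{enumerate}
\item[(i)] $\Pi$ needs $\Omega(\min\{\log(2+f(\lfloor\log^{1/3}n\rfloor)),\ \log_S n\})$ rounds.
\item[(ii)] If $f$ is not $O(\log^* n)$, then $\Pi$ needs $\Omega(\min\{\log\log\log n,\ \log_S n\})$ rounds.
\item[(iii)] If $g(n)=o(\log n)$ and $2^{\sqrt{\log n}}\le S\le n^{1/\log\log\log n}$, then the round complexity of $\Pi$ is $\Theta(\log(2+g(n)))$.
\end{enumerate}
\end{theorem}

For the memory sizes in (iii), the tiny and low regimes thus have \mpc complexities exactly $\Theta(1)$, $\Theta(\log\log^* n)$ and $\Theta(\log\log\log n)$. These are the round counts of~\cite{BBF22}. For $S=n^\delta$, part (i) says that every \lcl of unbounded \local complexity needs $\Omega(1/\delta)$ rounds.

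The lifting theorems do not require constant degree or sublogarithmic locality.

\begin{theorem}\label{thm:named}
With polynomially many machines, coordinated algorithms need $\Omega(\min\{L,\log_S n\})$ rounds in each of the following cases.
\begin{enumerate}
\item[(a)] Maximal independent set (MIS) and maximal matching, with $L=\log\log\Delta$.
\item[(b)] $(\Delta+1)$-coloring for a suitable $\Delta\le\log n$, with $L=\log\log\log n$.
\item[(c)] Coloring forests of sufficiently large constant degree with any fixed number of colors, with $L=\log\log n$.
\end{enumerate}
The same bound holds for strict algorithms in two further cases.
\begin{enumerate}
\item[(d)] Deciding for every node whether its component contains a marked edge, in disjoint unions of paths of length at most $k\le n$, with $L=\log k$.
\item[(e)] Any solvable \lcl on forests, if the algorithm is deterministic, with $L=\log(2+g(n))$.
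\end{enumerate}
\end{theorem}

Part (b) uses the recent \local lower bound of~\cite{BBD26}. Parts (a) and (b) are tight for the parameters in Remark~\ref{rem:tight}. Part (d) shows that pointer doubling is optimal among strict algorithms whenever $S\le n^{1/\log k}$, even if a whole path fits on one machine.

\subparagraph{Component-stability.}
The unstable algorithms of~\cite{CDP21,BBF22} use global communication to select a good random seed or a successful repetition. A coordinator can announce such a choice, and it can also announce any global sum. Theorem~\ref{thm:coord} therefore allows these techniques at no cost.

This gives our bounds a further meaning when the physical machines have memory $n^\delta$. Suppose that an algorithm uses them only to host virtual machines of memory $s$ and to compute $n^\theta$ bits of global information. Then it is a coordinated algorithm with $S=s$, and the cap is $\log_s n$ rather than $1/\delta$.

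\subparagraph{Open Questions.}
For unrestricted algorithms with $S=n^\delta$ and fixed $\delta$, our bounds are constants. The circuit barrier uses polynomial global memory. Can it be passed for algorithms with the linear global memory of~\cite{BBF22}? Also, we do not prove part (e) for randomized algorithms in the mid and high regimes. It would follow if shared randomness cannot reduce the \local complexity of an \lcl on forests by more than a polynomial.

\subsection{Challenges \& Key Techniques}

A message can encode information about a large region without naming any of its nodes. The absence of a message also carries information. We therefore track the parts of the input on which a machine's state \emph{depends}.

\subparagraph{Planting.}
We hide a small graph $H$ at random IDs in a large input. Seen from a node $v$, the edges of $H$ form a sequence of distance layers. If we delete some layers, the remaining intervals of layers become disjoint pieces with unrelated IDs. We show that a fixed state is sensitive to $r$ such pieces with probability $n^{-\Omega(r)}$. Since there are only polynomially many states, none of them is sensitive to more than a constant number of pieces.

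\subparagraph{Growth per round.}
Suppose that every message depends on at most $L$ layers, and that some inbox depends on far more than $L$. Then we can select many of its messages that detect mutually separated pieces. The inbox determines all these messages, so it is sensitive to all these pieces, which was ruled out. Hence the number of relevant layers grows by a constant factor per round. This factor does not depend on $S$.

\subparagraph{The coordinator.}
A coordinator could simply publish the planted graph. We therefore fill the input with $n^{1-\alpha}$ copies of each piece of $H$, for a small $\alpha$. The switching lemma gives failure probabilities small enough for a union bound over all announcements. We then fix the announcement and plant one more copy of $H$. The algorithm is still correct on that copy, because its own correctness is one of the functions that are unlikely to notice it.

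\subsection{Further Related Work}

Our argument builds on Rossman's method for bounded-depth circuits, which measures the sensitivity of every gate to a randomly planted subgraph~\cite{Ros08}. His lower bounds for distance-$k$ connectivity charge a gate for each component of a subgraph of a path, and exploit the order in which such subgraphs are joined~\cite{Ros18,Ros24}. They give depth $\Omega(\log k)$ for $k\le\log\log n$; see~\cite{BIP98,COST16} for weaker bounds at larger $k$. These results do not apply to machines that compute arbitrary functions of $S$ words.

Treating the distance layers of a hard instance as a path goes back to~\cite{GKU19}. G\"o\"os et al.~\cite{GHL16} hide a small instance in a large one to show that far probes do not help local computation algorithms. Our passage to deterministic \local algorithms uses the derandomization and speedup arguments of Chang, Kopelowitz and Pettie~\cite{CKP19}.

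Earlier unconditional multi-round \mpc lower bounds include bounds for problems of high degree~\cite{RVW18,ASW19}, for algorithms whose messages are restricted to tuples~\cite{BKS17}, and relative to a random oracle~\cite{CHS20}. Under the 1 vs.\ 2 cycle conjecture, bounds without component-stability are known for particular problems, including an \lcl on forests~\cite{BLM23} and approximate metric spanning trees~\cite{ABJ24}. We are not aware of an earlier unconditional lifting from \local to \mpc.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:core} proves the Locality Lemma, on which both lifting theorems rest. Its hypothesis is verified for strict algorithms in Section~\ref{sec:strict} and for coordinated algorithms in Section~\ref{sec:coord}. Section~\ref{sec:apps} derives Theorems~\ref{thm:lcl} and~\ref{thm:named}.

\section{Definitions and Notation}\label{sec:prelim}

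\subsection{Problems and \local Algorithms}

Graphs are finite and simple. Their half-edges carry input labels from a fixed finite alphabet, and subgraphs inherit these labels. We write $[n]=\{1,\dots,n\}$ and $\fG$ for the closed class under consideration.

A problem specifies the valid output labelings of each graph in $\fG$, invariantly under isomorphism. It is \emph{checkable in radius $\rho$} if validity is a conjunction, over all nodes, of a condition on the labeled radius-$\rho$ ball. Such a problem is component-wise. It is an \lcl if the degree and the number of output labels are also constant. Outside the statements about \lcl{}s, the class and the problem may depend on $n$, for example through $\Delta$.

The \emph{$R$-view} of $v$ is the rooted subgraph formed by the edges that have an endpoint at distance less than $R$ from $v$. An $R$-round \local algorithm computes the output of $v$ from this view and from the IDs and random bits available in it. We let $f(N)$, $g(N)$ and $T(N)$ be the least $R$ that suffices for all graphs in $\fG$ with at most $N$ nodes. Here $N$ is known, IDs are at most $\poly(N)$, and randomized algorithms err with probability at most $1/N$.

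\subsection{\mpc Algorithms}

\begin{definition}[Strict algorithm]
The input is a graph in $\fG$ with node set $[n]$. There are $P$ machines, where $n\le P\le n^c$. At time $0$, the state of machine $i\le n$ lists the edges at node $i$ with their input labels. All other states are empty.

In round $t\in[d]$, each machine computes, for every machine including itself, either a message of at most $S$ words or the symbol $\bot$. It does so from its index, its state, $t$ and the shared seed. The state of a machine at time $t$ is the vector of the $P$ values addressed to it. For every seed and every input, at most $S$ entries of this vector differ from $\bot$. The output of node $i$ is computed from the seed and the state of machine $i$ at time $d$.
\end{definition}

A word has $O(\log n)$ bits. We assume that $d\ge1$, that $S\ge\log n$, and that all degrees in $\fG$ are at most $S$. The definition is more generous than the usual one, which only strengthens lower bounds. A machine keeps data by sending it to itself. Any other initial layout determined by the IDs can be reached in one extra round, and the outputs can be returned in another.

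\begin{definition}[Coordinated algorithm]
A coordinated algorithm differs from a strict one in two ways. If more than $S$ messages are addressed to a machine, it receives those of the $S$ lowest-numbered senders. Moreover, all messages and outputs may depend on an \emph{announcement}. This is a string of at most $n^\theta$ bits, computed by an arbitrary function of the input and the seed.
\end{definition}

This covers algorithms that respect the memory bound only with high probability. It also covers a coordinator that speaks in every round, since it can compute its whole transcript in advance.

\subsection{Decision Trees}

\begin{fact}[Nisan and Smolensky, see \cite{BW02}]\label{fact:degree}
A Boolean function on $\{0,1\}^J$ of real degree $D$ has a decision tree of depth at most $2D^4$.
\end{fact}

A \emph{$q$-random restriction} leaves each variable live independently with probability $q$, and fixes the others to uniformly random bits.

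\begin{fact}[{\cite{Has14,Ros19}; see \cite[Theorem 1.1]{HMS23}}]\label{fact:switch}
There is an absolute constant $C_0$ with the following property. Let $F$ be computed by an unbounded fan-in AND/OR/NOT circuit of depth $D$ and size $s\ge2$. For every integer $t\ge1$, the probability that $F$ has decision tree depth at least $t$ under a $q$-random restriction is at most $(q\,(C_0\log s)^D)^t$.
\end{fact}

\section{The Locality Lemma}\label{sec:core}

In this section, we give a condition under which $d$ rounds of communication reach only distance $2^{O(d)}$ in a planted graph. The memory bound plays no role yet.

\subsection{Layers, Tests and Backgrounds}

Fix $H\in\fG$ with $N$ nodes, none of them isolated, and let $K=[N+1]$. For a node $v$, we divide the edges of $H$ into \emph{layers} indexed by $K$. An edge $\{x,y\}$ in the component of $v$ lies in layer $1+\min\{\dist(v,x),\dist(v,y)\}$, which is less than $N$. All other edges lie in layer $N+1$. Thus layer $N$ is empty, and $v$ meets only layer $1$. Every node meets one layer or two consecutive layers.

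For $A\subseteq K$, let $H_v[A]$ consist of the edges in the layers of $A$ and their endpoints. The $R$-view of $v$ is $H_v[\{1,\dots,\min\{R,N\}\}]$. A \emph{run} of $A$ is a maximal nonempty interval of integers in $A$. Two sets of layers are \emph{separated} if each element of one differs from each element of the other by at least $2$. Separated sets give node-disjoint subgraphs.

A \emph{background} is a graph $B\in\fG$ on $[n]$ with at least $n/2$ isolated nodes, which we call \emph{free IDs}. A \emph{placement} $\varphi$ is an injection from $V(H)$ to the free IDs. We write $B+\varphi H_v[A]$ for the input obtained by adding the image of $H_v[A]$ to $B$. It belongs to $\fG$.

An \emph{observable} is any function of the input. For a deterministic algorithm, each pair of a machine and a time defines an observable, which we call a \emph{state} of the algorithm. When $B$, $\varphi$ and $v$ are fixed, we abbreviate
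\[
\sigma(A)=\sigma(B+\varphi H_v[A]).
\]

\begin{definition}[Test]
A \emph{test of order $r\ge1$} consists of a node $v$, pairwise separated intervals $F_1,\dots,F_r\subseteq K$, and sets $A_1,\dots,A_r\subseteq K$, such that
\begin{itemize}
\item $F_j$ is a run of $A_j$ for every $j$, and
\item for all $l$ and $j$, the interval $F_l$ is a run of $A_j$ or is separated from $A_j$.
\end{itemize}
The graphs $H_v[F_l]$ are the \emph{pieces} of the test, and the nodes of $H$ in no piece are its \emph{outer nodes}. An observable $\sigma$ \emph{responds} to the test under $\varphi$ if $\sigma(A_j)\ne\sigma(A_j\setminus F_j)$ for every $j$.
\end{definition}

Note that $r\le N$. Nothing responds to a test with an empty piece, so we ignore such tests.

\begin{definition}[Diffuse background]
A background is \emph{$\beta$-diffuse} for $\sigma$ if the following holds for every test, of any order $r$, and every injection $\psi$ from its outer nodes to the free IDs. Under a uniformly random placement extending $\psi$, the observable $\sigma$ responds with probability at most $n^{-\beta r}$.
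\end{definition}

For a deterministic algorithm $\fA$, define the anonymous \local algorithm $\Sim(\fA,B,R)$ as follows. Each node draws a uniformly random free ID and collects its $R$-view. If the drawn IDs in the view are distinct, the node adds the view to $B$, runs $\fA$ on the result, and takes the output assigned to its own ID. Otherwise it outputs a fixed default label.

\begin{lemma}[Locality Lemma]\label{lem:core}
Let $0<\beta\le1$ and $c'\ge1$ be constants, let $m=\lceil2(c'+2)/\beta\rceil$, and assume that
\begin{equation}\label{eq:size}
(N+2)^{4m+3}\le n^{\beta/2}.
\end{equation}
Let $\fA$ be a deterministic $d$-round algorithm that delivers all its messages and has at most $n^{c'}$ machine--time pairs. Let $B$ be $\beta$-diffuse for all states of $\fA$, and put $R=2(11m^2)^d$.

Then the output of $\Sim(\fA,B,R)$ on $H$ is within total variation distance $3n^{-\beta/2}$ of the labeling that $\fA$ gives to $H$ on input $B+\varphi H$, for a uniformly random placement $\varphi$.
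\end{lemma}

The rest of the section proves this lemma.

\subsection{Good Placements}

A placement $\varphi$ is \emph{good} if the following conditions hold for every node $v$.
\begin{enumerate}
\item[(G1)] There are no state $\sigma$, integer $r\ge m$ and set $A$ with at most $2r+2$ runs such that $\sigma(A)\ne\sigma(A\setminus F)$ for $r$ different runs $F$ of $A$.
\item[(G2)] No state responds to a test at $v$ of order $m$ in which every $A_j$ has at most $2m$ runs.
\item[(G3)] The final state $\tau$ of machine $\varphi(v)$ satisfies $\tau(A)=\tau(A\setminus F)$ whenever $A$ has at most $2m$ runs and $F$ is a run of $A$ with $1\notin F$.
\end{enumerate}

\begin{lemma}\label{lem:good}
A uniformly random placement is good with probability at least $1-2n^{-\beta/2}$.
\end{lemma}

\begin{proof}
Let $\kappa=N+2$. At most $\kappa^{2j}$ subsets of $K$ have at most $j$ runs. Fix $v$.

A violation of (G1) is a response to a test of order $r$ with $A_1=\dots=A_r=A$. By~\eqref{eq:size} and $m\ge6$, the number of these tests is at most $\kappa^{4r+4}2^{2r+2}\le\kappa^{12r}\le n^{\beta r/2}$. Hence (G1) fails with probability at most
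\[
n^{c'}\sum_{r\ge m}n^{-\beta r/2}\le2n^{-2}.
\]
Condition (G2) involves at most $\kappa^{(4m+2)m}\le n^{\beta m/2}$ tests, so it fails with probability at most $n^{c'-\beta m/2}\le n^{-2}$.

Condition (G3) involves at most $\kappa^{4m+2}$ tests of order one. In each of them, $v$ is an outer node, because $1\notin F$. Conditioning on the placement of the outer nodes thus fixes the machine $\varphi(v)$, whose final state then responds with probability at most $n^{-\beta}$.

Summing over $v$ gives at most $3Nn^{-2}+\kappa^{4m+3}n^{-\beta}\le2n^{-\beta/2}$.
\end{proof}

\subsection{Bounding the Number of Relevant Layers}

Fix a good placement and a node $v$. A layer $e$ is \emph{relevant} to an observable $h$ if $h(A)\ne h(A\setminus\{e\})$ for some $A\subseteq K$. Let $\Rel(h)$ be the set of relevant layers. Then $h(A)=h(A\cap\Rel(h))$ for all $A$. We first show that relevance has a simple witness.

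\begin{lemma}\label{lem:witness}
Let $h$ be a function of a state, and let $e\in\Rel(h)$. There are a set $A\subseteq\Rel(h)$ with at most $2m$ runs and a run $F$ of $A$ such that $h(A)\ne h(A\setminus F)$. Moreover, $F$ lies in the run of $\Rel(h)$ that contains $e$.
\end{lemma}

\begin{proof}
Choose an inclusion-minimal $A_0$ with $h(A_0)\ne h(A_0\setminus\{e\})$, and let $A_1=A_0\setminus\{e\}$. By minimality, $A_0\subseteq\Rel(h)$. Let $I$ be the run of $A_0$ that contains $e$, and let $j$ be the number of other runs.

Each other run $J$ is a run of both $A_0$ and $A_1$, and minimality gives $h(A_0\setminus J)=h(A_1\setminus J)$. Since $h(A_0)\ne h(A_1)$, deleting $J$ changes $h$ at $A_0$ or at $A_1$. So one of these two sets has $r=\lceil j/2\rceil$ runs whose deletion changes $h$, and hence changes the underlying state. That set has at most $j+2\le2r+2$ runs. By (G1) we have $r<m$, so $j+2\le2m$.

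Let $I^-$ and $I^+$ be the parts of $I$ below and above $e$. Consider the sequence
\[
A_0,\qquad A_0\setminus I,\qquad (A_0\setminus I)\cup I^-,\qquad (A_0\setminus I)\cup I^-\cup I^+=A_1 .
\]
Each set has at most $2m$ runs. Two consecutive sets are equal, or differ by one run of the larger set, and this run lies in $I$. The value of $h$ changes at some step. Take $A$ to be the larger set at that step and $F$ to be the difference.
\end{proof}

\begin{lemma}\label{lem:growth}
Every state at time $t$ has at most $2(11m^2)^t$ relevant layers.
\end{lemma}

\begin{proof}
A node meets at most two layers, which settles $t=0$. Suppose that all states at time $t-1$ have at most $L$ relevant layers, and let $\sigma$ be a state at time $t$.

The state $\sigma$ is a vector, and each entry is a function of a state at time $t-1$. Every $e\in\Rel(\sigma)$ is relevant to some entry $h$, and $|\Rel(h)|\le L$. Lemma~\ref{lem:witness} gives a set $A_e$ with at most $L$ elements and at most $2m$ runs, and a run $F_e$ of $A_e$ whose elements are at distance less than $L$ from $e$. Since a change in $h$ is a change in $\sigma$,
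\begin{equation}\label{eq:resp}
\sigma(A_e)\ne\sigma(A_e\setminus F_e).
\end{equation}

Form a digraph on $\Rel(\sigma)$, with an arc from $e$ to $e'\ne e$ if $F_{e'}$ is not separated from $A_e$. In that case $e'$ is within distance $L$ of $A_e$. So every outdegree is at most $L+2m\cdot2L\le5mL$. The underlying graph has average degree at most $10mL$, and hence has an independent set of size at least $|\Rel(\sigma)|/(10mL+1)$.

If $e_1,\dots,e_m$ were independent, then $F_{e_l}$ would be separated from $A_{e_j}$ for all $l\ne j$. The pairs $(A_{e_j},F_{e_j})$ would form a test of order $m$. By~\eqref{eq:resp}, $\sigma$ would respond to it, contrary to (G2). Thus $|\Rel(\sigma)|<m(10mL+1)\le11m^2L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $\varphi$ be good, and let $\tau$ be the final state of machine $\varphi(v)$. By Lemma~\ref{lem:witness} and (G3), every run of $\Rel(\tau)$ contains layer $1$. So $\Rel(\tau)$ is an initial segment of $K$, possibly empty. It has at most $R$ elements by Lemma~\ref{lem:growth}, and it does not contain the empty layer $N$. Hence $\tau(K)=\tau(\{1,\dots,\min\{R,N\}\})$. In other words, $v$ gets the same output whether we plant all of $H$ or only its $R$-view.

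The IDs drawn by $\Sim(\fA,B,R)$ collide with probability at most $N^2/n\le n^{-\beta/2}$. Otherwise they form a uniformly random placement, and Lemma~\ref{lem:good} completes the proof.
\end{proof}

\section{Strict Algorithms}\label{sec:strict}

In this section, we prove Theorem~\ref{thm:strict} by showing that the edgeless background is diffuse. We begin with a counting lemma that is used again in Section~\ref{sec:coord}.

\subsection{Counting Responses}

A \emph{copy} of a graph is an injection of its nodes into $[n]$, together with the image of its edges. Given a family of node-disjoint copies, we attach a Boolean variable to each. We write $G(y)$ for the union of the copies that are \emph{on}, that is, set to $1$, in the assignment $y$.

For a test, put $Z_j=A_j\setminus(F_1\cup\dots\cup F_r)$. This set is separated from every $F_l$, so $H_v[Z_j]$ contains only outer nodes. The graph $H_v[A_j]$ is the disjoint union of $H_v[Z_j]$ and the pieces with $F_l\subseteq A_j$.

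\begin{lemma}\label{lem:count}
Fix a background $B$, an observable $\sigma$, a test of order $r$, and an injection $\psi$ from its outer nodes to the free IDs. For $l\in[r]$, let $J_l$ be a set of copies of the $l$th piece. Suppose that all these copies are disjoint and use only free IDs outside the image of $\psi$. Suppose also that each function
\[
y\longmapsto\sigma\bigl(B+\psi H_v[Z_j]+G(y)\bigr),\qquad j\in[r],
\]
has a decision tree of depth at most $D$. Then $\sigma$ responds under at most $(rD)^r$ of the placements formed by $\psi$ and a tuple in $J_1\times\dots\times J_r$.
\end{lemma}

\begin{proof}
Let $(i_1,\dots,i_r)$ be a tuple under which $\sigma$ responds. For $j=1,\dots,r$, run the $j$th tree on the assignment that turns on exactly the copies $i_l$ with $F_l\subseteq A_j$. This run computes $\sigma(A_j)$. It queries $i_j$, because turning $i_j$ off changes the value. So the concatenated list of at most $rD$ queries contains every $i_l$. Let $p_l$ be the position of the first occurrence of $i_l$.

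The numbers $p_1,\dots,p_r$ determine the tuple. To recover it, replay the runs, and record the variable queried at position $p_l$ as $i_l$. During the $j$th run, answer $1$ if the queried variable has been recorded as some $i_l$ with $F_l\subseteq A_j$, and answer $0$ otherwise. All answers are correct, since $i_l$ is not queried before position $p_l$. There are at most $(rD)^r$ choices of the positions.
\end{proof}

\subsection{The Edgeless Background}

The next lemma is the degree bound of~\cite{RVW18}. We include a proof for our formulation of the model.

\begin{lemma}\label{lem:degree}
Fix a strict algorithm and its seed. Consider the inputs $Z+G(y)$, where $Z$ and all the copies are disjoint copies of subgraphs of $H$. Every real function of a state at time $t$ has degree at most $S^t$ in $y$.
\end{lemma}

\begin{proof}
A state at time $0$ depends on at most one variable. For $t\ge1$, let $\Phi$ be a real function of a message vector $\mu$. For $U\subseteq[P]$, let $\mu_U$ be $\mu$ with the entries outside $U$ replaced by $\bot$. By inclusion--exclusion,
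\[
\Phi(\mu)=\sum_{U\subseteq[P]}\Phi_U(\mu),\qquad\text{where }\ \Phi_U(\mu)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\Phi(\mu_{U'}).
\]
The term $\Phi_U$ depends only on the entries in $U$, and it vanishes if one of them is $\bot$. All our inputs lie in $\fG$, so strictness implies that only terms with $|U|\le S$ contribute. Each such term is a linear combination of products of at most $S$ indicators, one for each entry in $U$. Each indicator is a function of a state at time $t-1$, so it has degree at most $S^{t-1}$.
\end{proof}

\begin{lemma}\label{lem:empty}
Let $d+1\le\frac15\log_S n$ and $N\le n^{1/100}$. For every seed, the edgeless background is $\frac16$-diffuse for every state of a strict $d$-round algorithm.
\end{lemma}

\begin{proof}
Fix a state $\sigma$, a test of order $r$, and $\psi$. Let $M=\lfloor n/(2N)\rfloor$. Choose $M$ copies of each piece uniformly at random, disjoint from each other and from the image of $\psi$. There is room, since the pieces have at most $N$ nodes in total.

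A state can be encoded by $O(S^2\log n)\le S^4/2$ bits. By Lemma~\ref{lem:degree} and Fact~\ref{fact:degree}, each bit has a decision tree of depth at most $2S^{4d}$. So Lemma~\ref{lem:count} applies with $D=S^{4(d+1)}\le n^{4/5}$.

Each of the $M^r$ tuples of copies forms, with $\psi$, a uniformly random placement extending $\psi$. The response probability is therefore the expected fraction of responding tuples. This is at most
\[
(rD/M)^r\le(3N^2n^{-1/5})^r\le n^{-r/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
We may assume that $d+1\le\frac15\log_S n$. Put $\beta=1/6$ and $c'=c+1$, take $m$ and $R$ from Lemma~\ref{lem:core}, and let $C=11m^2$. Choose $\gamma\le1/100$ so small that~\eqref{eq:size} holds for all $N\le n^\gamma$.

The \local algorithm draws the seed from its shared randomness. It then runs $\Sim(\fA,B,R)$, where $\fA$ is the \mpc algorithm with this seed and $B$ is edgeless. Isolated nodes output a fixed valid label. This algorithm does not depend on the input graph, and it takes $R\le C^{d+1}$ rounds.

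Let $H\in\fG$ have at most $n^\gamma$ nodes, and discard its isolated nodes. For every $\varphi$, the \mpc algorithm labels $B+\varphi H$ correctly, and hence labels $H$ correctly, with probability at least $1-1/n$. By Lemmas~\ref{lem:empty} and~\ref{lem:core}, the \local algorithm errs with probability at most $1/n+3n^{-1/12}\le n^{-\gamma}$. Thus $T(\lfloor n^\gamma\rfloor)\le C^{d+1}$. If there is no seed, the simulation uses only private randomness, and the same bound holds for $g$.
\end{proof}

\section{Coordinated Algorithms}\label{sec:coord}

In this section, we prove Theorem~\ref{thm:coord}. The edgeless background no longer works. If every non-isolated node writes to machine $1$, that machine notices every planted piece. We use a random background in which every piece already occurs many times.

We may assume that $\theta\ge1/2$. Put
\[
\alpha=\frac{1-\theta}{10},\qquad q=n^{-\alpha},\qquad M=\lceil n^{1-\alpha}\rceil,\qquad t=\lceil n^{1-9\alpha}\rceil=\lceil n^{\theta+\alpha}\rceil .
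\]
The constant $\gamma\le\alpha/10$ will be sufficiently small in terms of $c$, $\theta$ and $\rho$. The hypothesis on $d$ says that $S^{d+1}\le n^\gamma$. As before, we may assume that $H$ has $N\le n^\gamma$ nodes and that none is isolated.

\subsection{Removing Overflows}

Fix a seed. For each string $a$ of at most $n^\theta$ bits, consider the deterministic algorithm that always uses $a$ as the announcement. We turn it into an algorithm $\fA_a$ that has the same outputs and delivers all its messages.

Each original machine becomes the root of a tree of new \emph{relay} machines. The tree has arity at most $b=\lceil n^{\alpha/2}\rceil$ and height $\eta=\lceil2c/\alpha\rceil$, and its leaves are the $P$ senders in order. A relay receives a list of at most $S$ messages, with sender indices, from each child. It forwards the first $S$ of all these messages to its parent. The root performs the same truncation before it computes its next messages or its output.

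A \emph{state} of $\fA_a$ is everything that a machine or relay receives, before truncation. The algorithm $\fA_a$ has $\eta d$ rounds and at most $n^{2c+1}$ machine--time pairs. Each state is encoded by $O(bS^2\log n)\le n^\alpha$ bits.

We use one more observable. Let $\chi_a$ be $1$ if the output of $\fA_a$ is a valid solution on the whole input, and $0$ otherwise.

\begin{lemma}\label{lem:circuit}
Let $\sigma$ be a state of $\fA_a$, or let $\sigma=\chi_a$. Consider the inputs $Z+G(y)$, where $Z$ and all the copies are disjoint copies of subgraphs of $H$. Under a $q$-random restriction, the function $y\mapsto\sigma(Z+G(y))$ has a decision tree of depth at most $n^\alpha t$, except with probability $n^\alpha2^{-t}$.
\end{lemma}

\begin{proof}
We claim that every bit of $\sigma$ has a circuit of depth $O(d+1)$ and size $2^{S^{O(1)}}$. Since $S\ge\log n$, polynomial factors in $n$ do not affect this size bound.

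A bit of an initial state depends on at most one variable. A bit of a message of an original machine is a function of an initial state or a truncated list. These have $S^{O(1)}$ bits, so the function has a DNF of size $2^{S^{O(1)}}$.

For truncation, store each list in $S$ slots, each with a flag indicating whether it is occupied. A bit of the $j$th occupied slot among $bS$ slots is an OR over the possible positions of the first $j$ occupied slots. Each choice contributes one conjunction of literals. As $j\le S$, there are at most $(bS)^S\le2^{S^2}$ terms. Composing these DNFs proves the claim for states.

For $\chi_a$, consider the check at node $i$. It depends on the variable of the copy containing $i$, if there is one. It also depends on the final truncated lists of $i$ and of the $S^{O(\rho)}$ nodes within distance $\rho$ of $i$ in that copy or in $Z$. So it has a DNF of size $2^{S^{O(1)}}$ in these bits, and $\chi_a$ is the AND of all checks. This proves the claim.

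For these circuits, the factor $(C_0\log s)^D$ in Fact~\ref{fact:switch} is $S^{O(d+1)}\le n^{O(\gamma)}$. For small $\gamma$, this is at most $n^\alpha/2$. Each bit therefore has restricted depth less than $t$, except with probability $2^{-t}$. Take a union bound over the at most $n^\alpha$ bits, and run their trees one after another.
\end{proof}

\subsection{The Random Background}

A \emph{type} is a pair $(v,F)$ of a node of $H$ and an interval $F\subseteq K$ such that $H_v[F]$ is nonempty. For each type, take $M$ copies of $H_v[F]$. Place all these copies disjointly and uniformly at random in $[n]$. They use at most $N^2(N+1)^2M\le n/4$ IDs. Let $x$ be a uniformly random assignment to their variables, and let $B=G(x)$, viewed as a graph on $[n]$. Its free IDs are exactly those not used by a copy that is on.

\begin{lemma}\label{lem:random}
For every seed, the following holds with probability $1-o(1)$. Simultaneously for all strings $a$, the background $B$ is $\alpha$-diffuse for $\chi_a$ and for all states of $\fA_a$.
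\end{lemma}

\begin{proof}
Call $x$ \emph{balanced} if at least $M/3$ copies of each type are off. By a Chernoff bound, $x$ is balanced with probability $1-o(1)$.

Fix $a$, one of its observables $\sigma$, a test of order $r$ at a node $v$, and an injection $\psi$ from its outer nodes to $[n]$. When the image of $\psi$ is free in $B$, let $p(B)$ be the probability that $\sigma$ responds under a random placement extending $\psi$. We claim that
\begin{equation}\label{eq:claim}
\Pr\bigl[\,x\text{ is balanced, the image of }\psi\text{ is free, and }p(B)>n^{-\alpha r}\,\bigr]\le2^{-t/2}.
\end{equation}
The number of choices for $a$, $\sigma$, the test and $\psi$ is at most
\[
2^{n^\theta+1}\cdot n^{O(1)}\cdot2^{O(N^2)}\cdot n^N\le2^{2n^\theta}.
\]
Since $t\ge n^{\theta+\alpha}$, the lemma follows from~\eqref{eq:claim} by a union bound.

To prove~\eqref{eq:claim}, we modify the experiment by placing all copies outside the image of $\psi$. For each fixed $x$, the new distribution of $B$ is the old one conditioned on that image being free. So the modification can only increase the probability in~\eqref{eq:claim}.

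Declare each variable live independently with probability $q$, and fix the others as in $x$. This is a $q$-random restriction, independent of the positions of the copies. Let $\mathcal E$ be the event that, for some $j\in[r]$, the restriction of $y\mapsto\sigma(\psi H_v[Z_j]+G(y))$ has decision tree depth greater than $n^\alpha t$. By Lemma~\ref{lem:circuit},
\[
\Pr[\mathcal E]\le rn^\alpha2^{-t}.
\]

Let $J_l$ be the set of copies of type $(v,F_l)$ that are live and off in $x$. Let $W$ count the tuples in $J_1\times\dots\times J_r$ under which $\sigma$ responds, with background $B$. We always have $W\le n^r$. If $\mathcal E$ does not occur, fix all variables outside the sets $J_l$ as in $x$ and apply Lemma~\ref{lem:count}. This gives
\[
W\le(rn^\alpha t)^r\le n^{(1-7\alpha)r}.
\]

Now condition on a balanced $x$ and on $B$. At least $(M/3)^r$ tuples consist of one off copy of each type $(v,F_l)$. Each of them forms, with $\psi$, a uniformly random placement extending $\psi$. Independently of this, all its variables are live with probability $q^r$. Therefore
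\[
p(B)\,(qM/3)^r\ \le\ \mathbb E[W\mid x,B]\ \le\ n^{(1-7\alpha)r}+n^r\Pr[\mathcal E\mid x,B].
\]
If $\Pr[\mathcal E\mid x,B]\le n^{-r}$, then $qM\ge n^{1-2\alpha}$ yields $p(B)\le(6n^{-5\alpha})^r\le n^{-\alpha r}$. By Markov's inequality, $\Pr[\mathcal E\mid x,B]$ exceeds $n^{-r}$ with probability at most $n^r\cdot rn^\alpha2^{-t}\le2^{-t/2}$. This proves~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Every possible $B$ is a legal input, and its distribution does not depend on the seed. So there is a seed for which the coordinated algorithm is correct on $B$ with probability at least $1/2$. Fix this seed. Then fix a background $B$ on which the algorithm is correct and for which the conclusion of Lemma~\ref{lem:random} holds. Let $a$ be the coordinator's announcement on input $B$, so that $\chi_a(B)=1$.

Consider a test of order one with $A_1=F_1=K$. Its piece is all of $H$. Since $B$ is $\alpha$-diffuse for $\chi_a$,
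\[
\Pr_\varphi[\chi_a(B+\varphi H)=0]\le n^{-\alpha}.
\]
Thus $\fA_a$ labels a newly planted copy of $H$ correctly with probability at least $1-n^{-\alpha}$.

Apply Lemma~\ref{lem:core} to $\fA_a$ with $\beta=\alpha$ and $c'=2c+1$, taking $\gamma$ small enough for~\eqref{eq:size}. The anonymous algorithm $\Sim(\fA_a,B,R)$ errs on $H$ with probability at most $n^{-\alpha}+3n^{-\alpha/2}\le n^{-\gamma}$. It takes $R=2(11m^2)^{\eta d}\le C^{d+1}$ rounds, where $C=(11m^2)^\eta$.
\end{proof}

\section{The Four Regimes and Beyond}\label{sec:apps}

In this section, we derive Theorems~\ref{thm:lcl} and~\ref{thm:named}. When we treat a coordinated algorithm, we may assume that $d+1\le\gamma\log_S n$, since otherwise the claimed bound already holds. We write $R=C^{d+1}$ and $\ell=\lfloor\log^{1/3}n\rfloor$.

\subsection{The Tiny and Low Regimes}

For small instances, the dependence on $H$ in Theorem~\ref{thm:coord} is harmless, because $H$ can contain all of them.

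\begin{lemma}\label{lem:det}
Under the assumptions of Theorem~\ref{thm:coord}, $f(\ell)\le R$.
\end{lemma}

\begin{proof}
There are $2^{O(\ell^2)}=n^{o(1)}$ instances in $\fG$ with at most $\ell$ nodes and IDs at most $\poly(\ell)$. Let $H$ be their disjoint union, with the IDs erased. Theorem~\ref{thm:coord} gives one anonymous $R$-round algorithm that errs with probability at most $n^{-\gamma}$ on each instance. Following~\cite{CKP19}, assign an independent random string to each possible ID, and let each node use the string of its ID. By a union bound, some assignment is correct on all instances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lcl}]
Strict algorithms are coordinated, so Lemma~\ref{lem:det} gives (i). If $f$ is not $O(\log^* n)$, then $f(\ell)=\Omega(\log\ell)=\Omega(\log\log n)$ by the first gap in Section~\ref{sec:landscape}. This gives (ii).

For (iii), the second gap gives $g(n)\le\poly(\log\log n)$. Views of radius $O(g(n))$ thus have $2^{\poly(\log\log n)}$ nodes, far fewer than $S$. Graph exponentiation with one machine per node collects them in $O(\log(2+g(n)))$ rounds of a strict algorithm. The nodes take their random bits from the seed and simulate the \local algorithm. This proves the upper bound.

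For the lower bound, note that $\log_S n\ge\log\log\log n=\Omega(\log(2+g(n)))$. By (i), it suffices to show that
\[
\log(2+f(\ell))=\Omega(\log(2+g(n))).
\]
Let $\varepsilon>0$ be small in terms of $\Delta$. If $f(\ell)>\varepsilon\log\ell$, the left side is $\Omega(\log\log\log n)$, and we are done.

Otherwise we use the speedup argument of~\cite{CKP19}. Let $k=f(\ell)+\rho+1$, and let $G\in\fG$ have at most $n$ nodes. The power graph $G^{2k}$ has degree at most $D=\lfloor\ell^{1/4}\rfloor$. One step of Linial's color reduction~\cite{Lin92} turns a proper $z$-coloring of such a graph into one with $O(D^2\log z)$ colors. Starting from the IDs, two steps give $O(\ell^{1/2}\log\ell)\le\ell$ colors, in $O(k)$ rounds on $G$.

Now run the deterministic algorithm for $\ell$-node graphs, using the colors as IDs. Each radius-$k$ ball lies in $\fG$ and has at most $\ell$ nodes, with distinct colors. The outputs within distance $\rho$ of its center are the same as in a run on that ball alone, so they pass the check at the center. Hence $g(n)\le f(n)=O(1+f(\ell))$.
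\end{proof}

\subsection{The Mid and High Regimes}

\begin{proof}[Proof of Theorem~\ref{thm:named}(c)--(e)]
For (c), we follow Linial~\cite{Lin92}. Fix the number $z$ of colors. There is a constant $\Delta$ such that, for every $R$, some $\Delta$-regular graph $X$ has $2^{O(R)}$ nodes, girth greater than $2R+2$, and chromatic number greater than $z$~\cite{LPS88}.

Suppose that $R\le\sqrt{\log n}$. Let $H$ be the part of the $\Delta$-regular tree within distance $R$ of a central edge. It has $n^{o(1)}$ nodes. The algorithm from Theorem~\ref{thm:coord} colors the central edge properly with probability at least $1-n^{-\gamma}$. In $X$, the endpoints of every edge have the same joint view as those of the central edge. By a union bound over the $n^{o(1)}$ edges, the algorithm properly $z$-colors $X$ with positive probability. This is impossible. So $R>\sqrt{\log n}$, and $d=\Omega(\log\log n)$.

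For (d), the class is closed and the problem is component-wise. An endpoint of a path must find out whether the last edge is marked, so $T(N)\ge\min\{k,N-1\}$ for $N\ge3$. Theorem~\ref{thm:strict} gives the claim.

For (e), each complexity in Section~\ref{sec:landscape} satisfies $\log(2+g(\lfloor n^\gamma\rfloor))=\Omega(\log(2+g(n)))$. Apply the deterministic case of Theorem~\ref{thm:strict}.
\end{proof}

\subsection{Unbounded Degrees}

We use two known results. The first describes the cluster tree graphs of Kuhn, Moscibroda and Wattenhofer.

\begin{fact}[\cite{KMW16,CL21}]\label{fact:kmw}
For every $k$, there is a graph $G_k$ with $2^{O(k^3)}$ nodes and an independent set $I$ with the following properties. The set $I$ contains at least three quarters of the nodes. Every node of $I$ has a neighbor whose $k$-view is isomorphic to its own.
\end{fact}

\begin{fact}[\cite{BBD26}]\label{fact:color}
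Deterministic $(\Delta+1)$-coloring of $N$-node graphs of degree at most $\Delta$ needs $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta N\})$ \local rounds.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:named}(a) and (b)]
For (a), we may assume that $\Delta\le n$ is large. Let $k=\lfloor\log^{1/4}\Delta\rfloor$. Both $G_k$ and its line graph have $\Delta^{o(1)}\le\min\{\Delta,n^\gamma\}$ nodes. Suppose that $R\le k-2$. Apply Theorem~\ref{thm:coord} to $G_k$ for maximal matching, and to its line graph for MIS.

In both cases we obtain a maximal matching of $G_k$ with probability $1-o(1)$. Whether a node declares itself matched is an isomorphism-invariant function of its $k$-view, with independent, identically distributed random strings on the nodes or edges. So a node of $I$ and the neighbor given by Fact~\ref{fact:kmw} do so with equal probability. A maximal matching covers at least one of them, and hence this probability is at least $1/2-o(1)$.

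The expected number of matched nodes in $I$ is therefore at least $(1/2-o(1))|I|$. But $I$ is independent, so a matching covers at most $|V(G_k)\setminus I|\le|I|/3$ of its nodes. The expectation is then at most $(1/3+o(1))|I|$, a contradiction. Thus $R>k-2$, and $d=\Omega(\log\log\Delta)$.

For (b), take $\Delta=\lfloor2^{\sqrt{\log\ell}}\rfloor\le\log n$. Fact~\ref{fact:color} gives $f(\ell)\ge(\log\ell)^{1/3}$. By Lemma~\ref{lem:det}, $d=\Omega(\log\log\ell)=\Omega(\log\log\log n)$.
\end{proof}

\begin{remark}\label{rem:tight}
Graph exponentiation matches both bounds in the following ranges.

MIS and maximal matching have randomized \local complexity $O(\log\Delta)+\poly(\log\log n)$~\cite{Gha16,RG20}. For $\Delta=\lfloor2^{\log^{1/5}n}\rfloor$, the required views have $2^{O(\log^{2/5}n)}$ nodes. Both problems thus have complexity $\Theta(\log\log n)$ for $2^{\sqrt{\log n}}\le S\le n^{1/\log\log n}$.

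Likewise, $(\Delta+1)$-coloring takes $\poly(\log\log n)$ randomized \local rounds~\cite{CLP20,RG20}. Its worst-case complexity over $\Delta\le\log n$ is thus $\Theta(\log\log\log n)$ for $2^{\sqrt{\log n}}\le S\le n^{1/\log\log\log n}$.
\end{remark}

\end{document}
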